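# FAST CONVERGENCE OF ELLIPTICAL SUBSPACE TRUST-REGION METHODS TO NONSINGULAR BOUNDARY SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace trust-region method of Bellavia and Morini for bound-constrained nonlinear systems is studied near a solution where the Jacobian is nonsingular and locally Lipschitz. With elliptical trust-regions, its superlinear and quadratic rates rest on the hypothesis that the scaled inexact Newton steps tend to zero, which may fail at a boundary solution. We remove this hypothesis for three classes of subspaces, provided the subspace problem is solved exactly. For unrestarted GMRES subspaces the rates hold under an algebraic condition satisfied by almost every Jacobian. Whenever the condition fails, there is a smooth problem with the same Jacobian and active set on which convergence is not superlinear. For scaled conjugate gradient subspaces, and for arbitrary subspaces enlarged by one vector, the rates hold for every nonsingular Jacobian. For general subspaces the error is $O(1/k)$. The two dimensional and dogleg strategies attain this order on a quadratic system, even with exact Newton steps.

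**Key words.** bound-constrained nonlinear systems, affine scaling, subspace trust-region methods, Krylov subspaces, boundary solutions.

## 1. Introduction

Bounds on the unknowns of a nonlinear system are often attained at the solution: a species is absent at chemical equilibrium, or a multiplier or slack variable vanishes. We consider the problem

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n:\ l\le x\le u\},\tag{1.1}$$

where $-\infty\le l_i<u_i\le\infty$ and $F$ is a continuously differentiable map from an open set containing $\Omega$ into $\mathbb R^n$.

Affine scaling methods for (1.1) [1, 3] keep their iterates strictly feasible. They use the elliptical trust-regions $\|D_kp\|\le\Delta$ of Coleman and Li [8]. For large $n$ the model is minimized over a subspace only. The usual choices are the truncated conjugate gradient (CG) and Lanczos methods [11, 20, 22], two dimensional minimization [6], and subspaces generated by GMRES [7].

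Bellavia and Morini [4] combined these ideas in the SIATR method. Let $p_k$ minimize the model over the $k$th subspace, and suppose it is an inexact Newton step [9] with forcing term $\eta_k$. Their main result [4, Theorem 4.3] concerns a sequence converging to a solution $x^*$ with nonsingular Jacobian. The rate is superlinear if $\eta_k\to0$ and quadratic if $\eta_k=O(\|F(x_k)\|)$. For elliptical regions, however, the theorem also assumes

$$\|D_kp_k\|\to0.\tag{1.2}$$

This is automatic at interior solutions. At a boundary solution $D_k$ may be unbounded, and (1.2) becomes an assumption on the behavior of the iterates.

Other algorithms converge fast to boundary solutions because their fast step is not confined to the ellipsoid. Examples are the spherical version of SIATR and the projected Newton steps of [14, 16]. Constrained and projected Levenberg–Marquardt methods [10, 17, 18] are also of this kind, and they allow error bounds in place of nonsingularity. The constrained dogleg methods [2, 5] put a projected Newton step into the dogleg path; to our knowledge, their elliptical versions retain a hypothesis like (1.2).

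In this paper we keep the nonsingularity assumption and determine what the elliptical SIATR method does without (1.2). The main observation is that a Krylov subspace can contain an accurate step inside the ellipsoid even when $p_k$ lies far outside. For GMRES subspaces this is guaranteed by a transversality condition on the invariant subspaces of $F'(x^*)$. We show that the condition holds for almost all Jacobians, and that no weaker condition on the Jacobian and the active set suffices. Scaled CG subspaces need no such condition, and any other subspace can be repaired by adding one vector. In contrast, the two dimensional and dogleg strategies of [4] can converge sublinearly.

In §2 and §3 we recall the method and introduce the subspaces. The convergence rates are proved in §4. In §5 we apply them to the implementations of [4] and prove their sharpness.

### 1.1. Notation

Norms are Euclidean unless indicated, and $B_r(x)$ is the open ball of radius $r$ about $x$. A subscript $k$ denotes evaluation at $x_k$. The $i$th component of $x$ is $(x)_i$ or $x_i$. For an index set $Z$, the symbols $x_Z$ and $W_Z$ denote the corresponding entries of a vector and rows of a matrix. We write

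$$K_m(B,b)=\operatorname{span}\{b,Bb,\dots,B^{m-1}b\},\qquad K(B,b)=K_n(B,b).$$

Superlinear and quadratic rates are Q-rates.

## 2. Preliminaries

The constructions of this section are those of [3, 4, 8]. Let

$$f(x)=\tfrac12\|F(x)\|^2,\qquad m_k(p)=\tfrac12\|F_k+F_k'p\|^2 .$$

For $x\in\operatorname{int}(\Omega)$ the scaling matrix is $D(x)=\operatorname{diag}(v_i(x)^{-1/2})$, where

$$v_i(x)=\begin{cases}u_i-x_i&\text{if }(\nabla f(x))_i<0,\ u_i<\infty,\\ x_i-l_i&\text{if }(\nabla f(x))_i>0,\ l_i>-\infty,\\ \min\{x_i-l_i,u_i-x_i\}&\text{if }(\nabla f(x))_i=0\text{ and }l_i\text{ or }u_i\text{ is finite},\\ 1&\text{otherwise.}\end{cases}$$

Put $d_k=-D_k^{-2}\nabla f_k$ and $\gamma_k=\|D_k^{-1}\nabla f_k\|$, and fix $\alpha,\beta_1,\theta\in(0,1)$.

The Cauchy step $p_c(\Delta)$ minimizes $m_k$ along $d_k$ subject to $\|D_kp\|\le\Delta$, if this gives a strictly feasible point. Otherwise it is $\theta$ times the step to the boundary along $d_k$. Steps are judged by the ratios

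$$\rho_c(p)=\frac{m_k(0)-m_k(p)}{m_k(0)-m_k(p_c(\Delta))},\qquad \rho_f(p)=\frac{f(x_k)-f(x_k+p)}{m_k(0)-m_k(p)}.$$

By [4, Lemma 4.1], if $F_k'$ is nonsingular and $\rho_c(p)\ge\beta_1$, then

$$m_k(0)-m_k(p)\ge\frac{\beta_1}2\gamma_k\min\Big\{\Delta,\ \frac{\gamma_k}{\|F_k'D_k^{-1}\|^2},\ \frac{\theta\gamma_k}{\|\nabla f_k\|_\infty}\Big\}.\tag{2.1}$$

A step $p$ is turned into a strictly feasible step $\bar p$ as follows. With $y=x_k+p$,

$$(x_k+\bar p)_i=\begin{cases}y_i&\text{if }l_i<y_i<u_i,\\ l_i+\min\{\alpha(x_k-l)_i,\ l_i-y_i\}&\text{if }y_i<l_i,\\ u_i-\min\{\alpha(u-x_k)_i,\ y_i-u_i\}&\text{if }y_i>u_i.\end{cases}\tag{2.2}$$

If $y_i$ equals a bound, the formula of [4] returns a boundary point, where the scaling may be undefined. In that case we replace the vanishing second argument of the minimum by $\|F_k\|^2$. This convention does not affect any run that is well defined in [4]. A componentwise comparison gives

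$$\|\bar p\|\le\|p\|,\qquad \|x_k+\bar p-z\|\le\|x_k+p-z\|+\sqrt n\,\|F_k\|^2\quad(z\in\Omega).\tag{2.3}$$

Given a trust-region step $p_{tr}(\Delta)$, the trial step is

$$p(\Delta)=t\,p_c(\Delta)+(1-t)\,\bar p_{tr}(\Delta).\tag{2.4}$$

Here $t=0$ if $\rho_c(\bar p_{tr}(\Delta))\ge\beta_1$. Otherwise $t\in(0,1)$ is chosen so that $\rho_c(p(\Delta))=\beta_1$. Hence $p(\Delta)$ satisfies (2.1) and

$$m_k(p(\Delta))\le m_k(\bar p_{tr}(\Delta)).\tag{2.5}$$

## 3. The method and its subspaces

At each iteration the method selects a subspace $S_k$ containing a vector $p_k^I$ such that

$$\|F_k+F_k'p_k^I\|\le\eta_k\|F_k\|.\tag{3.1}$$

It then considers the problem

$$\min\{m_k(p):\ p\in S_k,\ \|D_kp\|\le\Delta\}.\tag{3.2}$$

**SIATR METHOD with elliptical trust-regions** [4].

Input: $x_0\in\operatorname{int}(\Omega)$, $\Delta_{min}>0$, and $\alpha,\beta_1,\beta_2,\delta,\theta\in(0,1)$.

For $k=0,1,\dots$

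1. Choose $\bar\Delta_k\ge\Delta_{min}$, $\eta_k\in[0,1)$ and $S_k$.
2. For $\Delta=\bar\Delta_k,\delta\bar\Delta_k,\delta^2\bar\Delta_k,\dots$, compute the solution $p_{tr}(\Delta)$ of (3.2) and the step (2.4), until $\rho_f(p(\Delta))\ge\beta_2$.
3. Set $x_{k+1}=x_k+p(\Delta)$.

We assume $F_k\ne0$ for all $k$, since otherwise the method stops. Some results allow $p_{tr}(\Delta)$ to be any *admissible* vector, meaning that

$$\|D_kp_{tr}(\Delta)\|\le\Delta,\qquad m_k(p_{tr}(\Delta))\le m_k(0).$$

We study three classes of subspaces. In the first two, $m$ may depend on $k$.

- **(S1)** $p_k^I\in K_m(P_kF_k',P_kF_k)\subseteq S_k$. Here $P_k=P(x_k)$ for a given matrix function $P$.
- **(S2)** $p_k^I\in K_m(D_k^{-2}F_k'^TF_k',d_k)\subseteq S_k$.
- **(S3)** $S_k$ contains the Euclidean projection $\tilde p_k$ of $p_k^I$ onto $\{p:\|D_kp\|\le\Delta_{min}\}$.

Class (S1) with $P=I$ is the subspace of [4] for unrestarted GMRES with zero initial guess. Other choices of $P$ give preconditioned GMRES, and $P=F'^T$ gives CG on the normal equations.

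Class (S2) is generated by the truncated CG and Lanczos methods in the variable $D_kp$. The *Steihaug–Toint point* is obtained by following the polygonal path through the first $m$ CG iterates until it ends or leaves the trust-region.

Class (S3) adapts the projection idea of [2, 14, 16], with the ellipsoid in place of the box. We have $\tilde p_k=(I+\lambda D_k^2)^{-1}p_k^I$, where $\lambda\ge0$ is the least value that makes this vector feasible. Thus only a scalar equation has to be solved. If (1.2) holds, then (S3) holds for large $k$ with $\tilde p_k=p_k^I=p_k$.

For class (S1) we need the following notion.

**DEFINITION 3.1.** A matrix $B\in\mathbb R^{n\times n}$ is *transversal* to $A\subseteq\{1,\dots,n\}$ if there are no nonzero vectors $z,w\in\mathbb R^n$ with disjoint supports such that $w$ is supported in $A$ and

$$w^TB^jz=0\quad\text{for all }j\ge0.$$

Equivalently, for every $z\neq0$ and $Z=\{i\in A:z_i=0\}$, the map $p\mapsto p_Z$ sends $K(B,z)$ onto $\mathbb R^Z$.

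## 4. Convergence analysis

We make the following assumptions.

*Assumption 1:* $x^*\in\Omega$, $F(x^*)=0$, and $J=F'(x^*)$ is nonsingular.

*Assumption 2:* $F'$ is Lipschitz continuous with constant $L$ on a ball $B_{r_0}(x^*)$.

Let $A=\{i:x_i^*\in\{l_i,u_i\}\}$ be the active set and $e_k=x_k-x^*$. The letters $c,C$ denote positive constants that may change from line to line. These constants, and the meaning of "near $x^*$", depend only on $J,L,r_0,\Omega,x^*$ and the scalar input parameters. For class (S1) they may also depend on $F$ and $P$.

For $x_k\in\operatorname{int}(\Omega)$ near $x^*$ we have

$$\|F_k'\|\le C,\qquad\|F_k'^{-1}\|\le C,\qquad c\|e_k\|\le\|F_k\|\le C\|e_k\|.\tag{4.1}$$

Since $\|F_k-F_k'e_k\|\le\frac L2\|e_k\|^2$, every $p\in\mathbb R^n$ satisfies

$$\begin{aligned}\|e_k+p\|&\le C(\|F_k+F_k'p\|+\|e_k\|^2),\\ \|F_k+F_k'p\|&\le C(\|e_k+p\|+\|e_k\|^2).\end{aligned}\tag{4.2}$$

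The distance of $(x_k)_i$ from a bound active at $x^*$ is $|(e_k)_i|$. Its distance from any other bound stays away from zero. Therefore

$$|(e_k)_i|\le v_i(x_k)\le C\quad\text{for all }i,\qquad v_i(x_k)\ge c\quad\text{for }i\notin A.\tag{4.3}$$

In particular,

$$\|D_ke_k\|^2\le\|e_k\|_1.\tag{4.4}$$

So the step to the solution is short in the scaled norm, although the Newton step need not be.

We begin with a rate that holds for all subspaces.

**THEOREM 4.1.** *Let Assumptions 1 and 2 hold and let the vectors $p_{tr}(\Delta)$ be admissible. There is $r>0$, depending only on $J,L,r_0,\Omega,x^*$ and the scalar input parameters, with the following property. If some iterate lies in $B_r(x^*)$, then the later iterations are well defined and*

$$\|x_k-x^*\|=O(1/k).$$

*Proof.* Let $x_k$ be near $x^*$ and put $\phi_k=\|F_k\|$. Then

$$\tfrac12\phi_k^2\le F_k^TF_k'e_k\le\gamma_k\|D_ke_k\|.$$

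With (4.1), (4.3) and (4.4), this gives

$$c\,\phi_k^{3/2}\le\gamma_k\le C\phi_k.\tag{4.5}$$

Both $p_c(\Delta)$ and $p_{tr}(\Delta)$ satisfy $\|D_kp\|\le\Delta$ and $\|F_k'p\|\le2\phi_k$. Hence (2.3) yields $\|p(\Delta)\|\le C\min\{\Delta,\phi_k\}$. By Assumption 2,

$$|f(x_k+p(\Delta))-m_k(p(\Delta))|\le C\phi_k\Delta^2 .$$

By (2.1), the predicted decrease is at least $c\gamma_k\min\{\Delta,\gamma_k\}$. Thus

$$1-\rho_f(p(\Delta))\le C\phi_k\max\{1,\Delta^2/\gamma_k^2\}\le C\max\{\phi_k,\Delta^2/\phi_k^2\}.$$

Every $\Delta$ below a fixed small multiple of $\phi_k$ is therefore accepted. Consequently Step 2 ends with $\Delta\ge c\phi_k$, and (4.5) gives

$$\phi_k^2-\phi_{k+1}^2\ge c\gamma_k^2\ge c\phi_k^3.$$

It follows that $1/\phi_{k+1}\ge1/\phi_k+c$.

Let these estimates hold on $B_{r_1}(x^*)$. Since $\|e_{k+1}\|\le C\phi_k$ and $\phi_{k+1}<\phi_k$, the iterates cannot leave the set $\{x\in B_{r_1}(x^*):\|F(x)\|\le\epsilon\}$ when $C\epsilon<r_1$. This set contains a ball $B_r(x^*)$. Summing the last inequality and using (4.1) completes the proof. □

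The next lemma isolates what the local argument of [4] needs from the trust-region step.

**LEMMA 4.1.** *Suppose that $\|F_k+F_k'p_{tr}(\bar\Delta_k)\|\le\zeta\|F_k\|$. If $\zeta+\|e_k\|$ is sufficiently small, then $p(\bar\Delta_k)$ is accepted and*

$$\|e_{k+1}\|\le C(\zeta+\|e_k\|)\|e_k\|.$$

*Proof.* Omit the argument $\bar\Delta_k$ and put $\sigma=(\zeta+\|e_k\|)\|e_k\|$. By (4.2) and (2.3), $\|e_k+\bar p_{tr}\|\le C\sigma$. By (2.5) and (4.2),

$$\|F_k+F_k'p\|\le\|F_k+F_k'\bar p_{tr}\|\le C\sigma,$$

and hence $\|e_k+p\|\le C\sigma$. The predicted decrease lies in $(0,f(x_k)]$, so

$$\rho_f(p)\ge1-\frac{f(x_k+p)}{f(x_k)}\ge1-C(\zeta+\|e_k\|)^2\ge\beta_2.\qquad□$$

It remains to find an accurate step in $S_k$ with small scaled norm. For class (S1), accuracy of $p_k^I$ forces the Krylov subspace to contain an almost invariant subspace. Transversality then lets us correct the components that are too close to their bounds.

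**LEMMA 4.2.** *Let $P$ be continuous at $x^*$, and let $B=P(x^*)J$ be nonsingular and transversal to $A$. There are $r,\bar\eta,C>0$ such that the following holds. If $x_k\in B_r(x^*)\cap\operatorname{int}(\Omega)$, $\eta_k\le\bar\eta$, and (S1) holds, then some $q_k\in S_k$ satisfies*

$$\|F_k+F_k'q_k\|\le C(\eta_k+\|e_k\|)\|F_k\|,\qquad\|D_kq_k\|^2\le C\|e_k\|.\tag{4.6}$$

*Proof.* Suppose not. Then there are interior points $x_j\to x^*$, not necessarily iterates, together with $\eta_j\to0$ and vectors

$$p_j^I\in K_{m_j}(P_jF_j',P_jF_j)\subseteq S_j$$

satisfying (3.1), such that no vector of $S_j$ satisfies (4.6) with $C=j$. Passing to a subsequence, let $e_j/\|e_j\|\to z$. Put $h_j=e_j+p_j^I$. By (4.2),

$$\|h_j\|\le C(\eta_j+\|e_j\|)\|e_j\|,\tag{4.7}$$

so $p_j^I/\|e_j\|\to-z$.

Let $\mu=\dim K(B,z)$, $B_j=P_jF_j'$ and $b_j=P_jF_j/\|e_j\|$. Then

$$W_j=[\,b_j,B_jb_j,\dots,B_j^{\mu-1}b_j\,]\ \longrightarrow\ W=[\,Bz,B^2z,\dots,B^\mu z\,].$$

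Since $B$ is nonsingular, the columns of $W$ form a basis of $K(B,z)$.

We claim that $m_j\ge\mu$ for large $j$. Otherwise, along a subsequence, $p_j^I/\|e_j\|$ is a combination of the first $\mu-1$ columns of $W_j$. The coefficients are bounded because $W$ has full column rank. In the limit,

$$z\in\operatorname{span}\{Bz,\dots,B^{\mu-1}z\},$$

which contradicts the linear independence of $z,Bz,\dots,B^{\mu-1}z$. Hence $\operatorname{range}(W_j)\subseteq S_j$ for large $j$.

Let $Z=\{i\in A:z_i=0\}$. By transversality $W_Z$ has full row rank, so the matrices $(W_j)_Z$ eventually have uniformly bounded right inverses. There are therefore vectors $w_j\in\operatorname{range}(W_j)$ with

$$(w_j)_Z=(h_j)_Z,\qquad\|w_j\|\le C\|h_j\|.$$

If $Z$ is empty, take $w_j=0$. Set $q_j=p_j^I-w_j\in S_j$. Since $e_j+q_j=h_j-w_j$, the first inequality of (4.6) follows from (4.7) and (4.2). Also $\|q_j\|\le C\|e_j\|$.

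For $i\in Z$ we have $(q_j)_i=-(e_j)_i$. For $i\notin Z$, either $i\notin A$ or $z_i\ne0$, so $v_i(x_j)\ge c\|e_j\|$ for large $j$. In both cases (4.3) gives

$$(q_j)_i^2/v_i(x_j)\le C\|e_j\|.$$

Thus (4.6) holds along the subsequence with a fixed constant, a contradiction. □

For class (S2) we use a regularizing property of CG: its iterates remain short until they reach the residual level of a short vector. Properties of this kind are classical for ill-posed problems [12], and a related one is used for trust-region methods in [19]. We prove the version needed here.

**LEMMA 4.3.** *Let $M$ be nonsingular. Let $s_0=0,s_1,\dots$ be the CG iterates for minimizing $\frac12\|Ms-b\|^2$, and put $r_j=\|Ms_j-b\|$. Suppose that $\|Ms^*-b\|\le\epsilon$, where $0<2\epsilon<\|b\|$. If $j^*$ is the first index with $r_{j^*}\le2\epsilon$, then*

$$\|s_j\|\le2\|s^*\|\Big(1+2\log\frac{\|b\|}{2\epsilon}\Big),\qquad 0\le j\le j^*.$$

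*Proof.* We use the following standard facts [15].

- The gradients $g_i=M^T(Ms_i-b)$ are mutually orthogonal.
- The iterate $s_j$ minimizes the residual over $\operatorname{span}\{g_0,\dots,g_{j-1}\}$.
- The step $s_{j+1}-s_j$ is a positive multiple of $-\sum_{i\le j}g_i/\|g_i\|^2$, found by exact line search.

Fix $j<j^*$. Let $\lambda_0,\dots,\lambda_j$ be proportional to $\|g_i\|^{-2}$ and sum to one. Put

$$\bar s=\sum_{i\le j}\lambda_is_i,\qquad \bar r=M\bar s-b,\qquad\bar g=M^T\bar r=\sum_{i\le j}\lambda_ig_i.$$

Orthogonality gives $g_j^T\bar g=\|\bar g\|^2$. The exact line search along $-\bar g$ therefore yields

$$r_j^2-r_{j+1}^2=\|\bar g\|\,\|s_{j+1}-s_j\|.\tag{4.8}$$

The vector $\bar s$ is a nonpositive combination of $g_0,\dots,g_{j-1}$. Hence $\bar g^T\bar s\le0$ and $\|\bar r\|\ge r_j>2\epsilon$. Consequently

$$\|\bar r\|^2=\bar r^T(Ms^*-b)+\bar g^T(\bar s-s^*)\le\tfrac12\|\bar r\|^2+\|\bar g\|\,\|s^*\|.$$

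Thus $\|\bar g\|\ge r_j^2/(2\|s^*\|)$, and (4.8) gives

$$\|s_{j+1}-s_j\|\le2\|s^*\|\,(1-r_{j+1}^2/r_j^2).$$

Bound the last factor by $1$ for $j=j^*-1$, and by $2\log(r_j/r_{j+1})$ for smaller $j$. Summation proves the claim. □

We can now prove the main result.

**THEOREM 4.2.** *Let Assumptions 1 and 2 hold, and let (3.2) be solved exactly. Suppose that each $S_k$ satisfies (S1), (S2) or (S3). If (S1) is used, suppose also that $P$ is continuous at $x^*$ and that $P(x^*)J$ is nonsingular and transversal to $A$.*

*Then there are $r,\bar\eta,C>0$ such that, whenever $x_k\in B_r(x^*)$ and $\eta_k\le\bar\eta$, the first trial step $p(\bar\Delta_k)$ is accepted and*

$$\|x_{k+1}-x^*\|\le C\big(\eta_k+\|x_k-x^*\|\big)\|x_k-x^*\|.\tag{4.9}$$

*If $x^*$ is a limit point of $\{x_k\}$, then $x_k\to x^*$. The rate is superlinear if $\eta_k\to0$ and quadratic if $\eta_k=O(\|F_k\|)$. Under (S2), the exact solution of (3.2) may be replaced by the Steihaug–Toint point.*

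*Proof.* Let $\eta_k+\|e_k\|$ be small. We show that some $q_k\in S_k$ satisfies

$$\|D_kq_k\|\le\Delta_{min},\qquad\|F_k+F_k'q_k\|\le C(\eta_k+\|e_k\|)\|F_k\|.\tag{4.10}$$

Under (S1), this follows from Lemma 4.2.

Under (S2), apply Lemma 4.3 with

$$M=F_k'D_k^{-1},\qquad b=-F_k,\qquad s^*=-D_ke_k,\qquad\epsilon=C\|F_k\|^2 .$$

Its hypotheses hold by (4.1) and (4.2). By (4.4),

$$\max_{j\le j^*}\|s_j\|\le C\|F_k\|^{1/2}\log(1/\|F_k\|)<\Delta_{min}.$$

The Krylov subspace in (S2) equals $D_k^{-1}K_m(M^TM,M^Tb)$. Hence $q_k=D_k^{-1}s_{\min\{m,j^*\}}$ belongs to $S_k$ and has residual at most $\max\{\eta_k\|F_k\|,2\epsilon\}$. This proves (4.10). Moreover, the CG path stays in the trust-region up to $q_k$, and $m_k$ decreases along the path. So the Steihaug–Toint point has no larger residual than $q_k$.

Under (S3), take $q_k=\tilde p_k$. By (4.4), the vector $-e_k$ belongs to the ellipsoid onto which we project. Hence $\|e_k+q_k\|\le\|e_k+p_k^I\|$, and (4.10) follows from (3.1) and (4.2).

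Since $\bar\Delta_k\ge\Delta_{min}$, in all cases $m_k(p_{tr}(\bar\Delta_k))\le m_k(q_k)$. Lemma 4.1 now gives acceptance and (4.9). If $x^*$ is a limit point, Theorem 4.1 gives convergence. The rates follow from (4.9) and (4.1). □

Since (1.2) implies (S3) for large $k$, this contains the elliptical case of [4, Theorem 4.3]. The estimate (4.9) holds however close $x_k$ is to the boundary. For class (S1) its constant comes from a compactness argument and is not explicit.

## 5. Applications

We now examine the two implementations proposed in [4].

**GMRES subspaces.** We first show that transversality is generic. The proof uses the familiar description of invariant subspaces by eigenvectors of compound matrices; see, for example, [23].

**THEOREM 5.1.** *There is a polynomial $\pi$ on $\mathbb R^{n\times n}$, nonzero at some symmetric positive definite matrix, such that $\pi(B)\ne0$ implies that $B$ is transversal to every index set. Consequently, if $P$ is a fixed nonsingular matrix or $P=F'^T$, the transversality assumption of Theorem 4.2 holds for all $J$ outside a closed set of measure zero.*

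*Proof.* For $1\le r\le n$, let $B^{(r)}$ be the matrix of $r\times r$ minors of $B$. It has order $N=\binom nr$, and products satisfy $(XY)^{(r)}=X^{(r)}Y^{(r)}$. For $|Z|=r$, let $O_Z(B)$ be the $N\times N$ matrix whose rows are the rows with index $Z$ of $(B^{(r)})^j$, $j=0,\dots,N-1$. Define

$$\pi(B)=\prod_{Z\neq\emptyset}\det O_Z(B).$$

Each minor is an analytic function on the connected manifold $SO(n)$ and is nonzero at some signed permutation matrix. Hence some $U\in SO(n)$ has no zero minor. Take $B=U\Lambda U^T$, where $\Lambda$ is diagonal with distinct primes $\lambda_i$ on its diagonal. The entries of $O_Z(B)U^{(r)}$ are

$$\det(U_{Z,Y})\Big(\prod_{i\in Y}\lambda_i\Big)^j,\qquad |Y|=r,\quad 0\le j<N.$$

This is a nonsingular Vandermonde matrix times a nonsingular diagonal matrix. So $\pi(B)\ne0$.

Now let $B$ be any matrix with $\pi(B)\ne0$, and let $z\ne0$. Let the $r$ columns of $W$ be a basis of $K(B,z)$. Then $BW=WH$ for some $H$, so the nonzero vector $W^{(r)}$ is an eigenvector of $B^{(r)}$. If its entry with index $Z$ vanished, we would have $O_Z(B)W^{(r)}=0$, which is impossible. Thus any $r$ rows of $W$ are independent. It follows that $z$ has fewer than $r$ zero entries and that the corresponding rows of $W$ are independent. This is transversality.

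Finally, $J\mapsto\pi(PJ)$ and $J\mapsto\pi(J^TJ)$ are nonzero polynomials. □

Two special cases illustrate the condition.

- If $A=\{i\}$, transversality means that the system with matrix $B$ is observable from its $i$th coordinate. By the Hautus test [13], this holds exactly when no complex eigenvector of $B$ vanishes at $i$.
- A circulant matrix of order $n\ge2$ with distinct eigenvalues is transversal to every index set exactly when $n$ is prime. For prime $n$, Chebotarëv's theorem states that all minors of the Fourier matrix are nonzero [21]. Every invariant subspace is spanned over $\mathbb C$ by Fourier columns, so the preceding argument on rows applies. If $a$ divides $n$ and $1<a<n$, take for $z$ the indicator of the multiples of $a$, and for $w$ the difference of the coordinate vectors with indices $1$ and $a+1$.

Structured Jacobians can thus be exceptional. The next theorem shows that each exceptional pair $(J,A)$ gives a counterexample.

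**THEOREM 5.2.** *Let $J$ and $P$ be fixed nonsingular matrices such that $B=PJ$ is not transversal to $A$. Fix the scalar input parameters. Let $\bar\Delta_k=\Delta_{min}$, $\eta_k=0$ and $S_k=K(PF_k',PF_k)$, and solve (3.2) exactly.*

*Then there are a box $\Omega$ with active set $A$ at $x^*=0$, a $C^\infty$ map $F$ with $F(0)=0$ and $F'(0)=J$, and a starting point for which $x_k\to0$ but*

$$\limsup_{k\to\infty}\|x_{k+1}\|/\|x_k\|>0.$$

*Proof.* Take unit vectors $z,w$ violating Definition 3.1, and put $V=K(B,z)$ and $Z=\{i\in A:z_i=0\}$. Then $w\perp V$ and $w$ is supported in $Z$. Define

$$T_\epsilon=I+\epsilon wz^T,\qquad J_\epsilon=P^{-1}T_\epsilon BT_\epsilon^{-1},\qquad g(\epsilon)=J_\epsilon^TJ_\epsilon T_\epsilon z.$$

Since $T_\epsilon^{-1}=I-\epsilon wz^T$, the components of $g$ are polynomials in $\epsilon$. For $i\in Z$ we can therefore choose $\sigma_i=\pm1$ such that $\sigma_ig_i(\epsilon)\ge0$ for all small $\epsilon>0$. For $i\in A\setminus Z$, let $\sigma_i=\operatorname{sign}z_i$. Set

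$$\Omega=\{x:\sigma_ix_i\ge0,\ i\in A\}.$$

Let $\nu$ have entries $\sigma_i$ on $Z$ and zero elsewhere.

*Step 1: points where the iteration is slow.* Let $s,\epsilon,\kappa>0$ be small, with

$$\sqrt\kappa\,\Delta_{min}\le\epsilon s/2,\qquad\sqrt n\,\kappa<s/4.$$

The point $y=sz+\kappa\nu$ is strictly feasible and $\|y\|\le2s$. Suppose that

$$x_k=y,\qquad F(y)=sJ_\epsilon T_\epsilon z,\qquad F'(y)=J_\epsilon.\tag{5.1}$$

Then $\nabla f(y)=sg(\epsilon)$, so $v_i(y)=\kappa$ for $i\in Z$. Moreover $S_k=T_\epsilon V$, and every $p$ in this subspace satisfies $w^Tp=\epsilon z^Tp$. For every trial radius it follows that

$$|z^Tp_{tr}|\le\|(p_{tr})_Z\|/\epsilon\le\sqrt\kappa\,\Delta_{min}/\epsilon\le s/2.$$

Formula (2.2) moves components only in the directions $\sigma_i$, so $z^T\bar p_{tr}\ge z^Tp_{tr}$. If the accepted step has $t=0$, then $\|x_{k+1}\|\ge z^Tx_{k+1}\ge s/2$. If $t>0$, then $\rho_c(p)=\beta_1$, and hence $m_k(p)\ge(1-\beta_1)m_k(0)$. By (4.1) and (4.2), both cases give $\|x_{k+1}\|\ge c\|x_k\|$ for small $s$.

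It thus suffices to construct $F$ so that $x_k\to0$ and (5.1) occurs infinitely often.

*Step 2: construction of $F$.* Start from $F^0(x)=Jx$. At stage $j\ge1$ we add a smooth function with compact support not containing $0$, and with $C^{j+1}$ norm at most

$$2^{-j}\min\{1,\ 1/(2\|J^{-1}\|)\}.\tag{5.2}$$

All the resulting maps $F^j$ have nonsingular Jacobians and vanish only at $0$. They satisfy Assumptions 1 and 2 with $L=r_0=1$. By Theorem 4.1 we can fix $x_0\in\operatorname{int}(\Omega)$ from which the method converges to $0$ for every such map.

Let $k_0=0$. Let $\chi$ be a smooth function equal to $1$ on $B_{1/4}(0)$ and to $0$ outside $B_{1/2}(0)$.

At stage $j$, run the method on $F^{j-1}$. Choose $k>k_{j-1}$ such that $\hat x=x_k$ lies outside all earlier supports and $\|\hat x\|_1<\min\{1,\Delta_{min}^2\}$. The first $k$ iterations evaluate the map at finitely many points, all nonzero. Choose $r\in(0,\|\hat x\|)$ such that $B_r(\hat x)$ contains none of them except $\hat x$. With $y$ as in Step 1, let $F^j=F^{j-1}+h_1+h_2$, where

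$$h_1(x)=\chi\Big(\frac{x-\hat x}r\Big)\,\frac{(\hat x-y)^T(x-\hat x)}{\|\hat x-y\|^2}\,Jy,$$

$$h_2(x)=\chi\Big(\frac{x-sz}s\Big)\big[(J_\epsilon-J)(x-y)+sJ_\epsilon T_\epsilon z-Jy\big].$$

As $s\to0$, the function $h_1$ tends to zero with all its derivatives. For fixed $s$, the same is true of $h_2$ as $\epsilon,\kappa\to0$. So (5.2) can be met by choosing first $s$, then $\epsilon$, then $\kappa$ small. We also require $B_{2s}(0)$ to miss the earlier evaluation points, the earlier supports, and the support of $h_1$.

The first $k$ iterations are unchanged. Indeed, $h_1(\hat x)=0$, and $\hat x$ differs from the earlier iterates because $f$ decreases strictly. The value and Jacobian of $F^j$ at $y$ are those in (5.1). Furthermore,

$$(F^j)'(\hat x)(\hat x-y)=J\hat x=F^j(\hat x).$$

Hence the Newton step at $\hat x$ is $y-\hat x$, and it belongs to $S_k$.

We have $v_i(\hat x)\ge|\hat x_i|>0$ for $i\in A$, and $v_i(\hat x)=1$ otherwise. Thus

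$$\limsup_{s\to0}\|D_k(y-\hat x)\|^2\le\|\hat x\|_1<\Delta_{min}^2.$$

For small $s$ the Newton step therefore solves (3.2). It is strictly feasible, with $\rho_c\ge1$ and $\rho_f=1-f(y)/f(\hat x)\ge\beta_2$. So $x_{k+1}=y$, and we put $k_j=k+1$.

By (5.2), the limit $F=\lim F^j$ is $C^\infty$, with $F(0)=0$ and $F'(0)=J$. Later stages preserve all data used up to $x_{k_j}$, including the value and Jacobian there. Hence the run on $F$ satisfies (5.1) at every $k_j$, $j\ge1$. It converges to $0$ by Theorem 4.1. □

Theorems 4.2 and 5.2 together give a characterization for constant $P$. The rates hold for all boxes, maps and subspaces (S1) with given $J$ and $A$ if and only if $PJ$ is transversal to $A$.

**Two dimensional subspaces and dogleg steps.** The other proposal of [4] is $S_k=\operatorname{span}\{p_k^I,d_k\}$. That paper also suggests solving (3.2) by a dogleg strategy. Suppose that $S_k$ contains $d_k$ and the Newton step $p_k^N$. The dogleg path then runs from $0$ to the minimizer of $m_k$ along $d_k$, and from there to $p_k^N$. The *dogleg point* is where this path ends or leaves the trust-region.

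Write $x=(a,s,y)$ and consider

$$F(x)=(a-s^2,\ a+s,\ y),\qquad\Omega=\{a\ge0,\ s\ge0\}.\tag{5.3}$$

The only solution is $x^*=0$, and $\det F'=1+2s>0$ on $\Omega$.

**THEOREM 5.3.** *Fix the scalar input parameters, and apply the method to (5.3) with $\eta_k=0$ and $\bar\Delta_k=\Delta_{min}$. Let $p_{tr}$ be either the exact solution of (3.2) over $\operatorname{span}\{p_k^N,d_k\}$, or the dogleg point in any subspace containing these two vectors.*

*For every sufficiently small $\epsilon>0$ there is an open set $R\subset\operatorname{int}(\Omega)$, with $0$ in its closure, such that every $x_0\in R$ gives*

$$x_k\to0,\qquad\|x_k\|\ge\tfrac12(1-\epsilon)^k\|x_0\|.$$

*For some $x_0\in R$ there is $c>0$ with $\|x_k\|\ge c/k$ for all $k\ge1$. Thus the order in Theorem 4.1 is sharp.*

*Proof.* Write $\Delta=\Delta_{min}$. For $s>0$ and $y\ne0$, put

$$W=y^2/s^3,\qquad Q=s(1+W)^2/W,\qquad R=\{0<a<s^{16},\ Q<\epsilon\}.$$

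On $R$, each of $4s$, $sW$ and $s/W$ is less than $\epsilon$. Hence $s^2\le|y|\le s$ and $s\le\|x\|\le2s$. We compute one iteration from $x\in R$ and mark its result by $+$. All estimates are uniform on $R$ for small $\epsilon$.

*Step 1: the Cauchy step.* We have $\nabla f=(s+O(s^2),\,s+O(s^3),\,y)$, and hence $v=(a,s,1)$. Therefore

$$d=-(O(as),\ s^2+O(s^4),\ y),$$

$$\gamma^2=y^2+s^3+O(s^5),\qquad\|F'd\|^2=y^2+s^4+O(s^6).$$

The minimizer of $m$ along $d$ is $\tau d$, where $\tau=\gamma^2/\|F'd\|^2$. It satisfies

$$\tau-1=\frac{1-s}{W+s}\,(1+O(s^2)).\tag{5.4}$$

In particular $1<\tau<2\epsilon/s$, so $x+\tau d$ is strictly feasible. Also $\|\tau Dd\|^2\le\tau\|F\|^2=O(s)$. Hence $p_c=\tau d$, and

$$m(0)-m(p_c)=\tfrac12\tau\gamma^2\ge s^3/3.\tag{5.5}$$

*Step 2: the trust-region step.* The Newton step is

$$p^N=-\Big(a+\frac{s^2}{1+2s},\ \frac{s(1+s)}{1+2s},\ y\Big),$$

and $\|Dp^N\|\ge s^{-6}/2>\Delta$. In particular $p_c\neq p^N$, so $m(p_c)>0$ and the vectors $p^N,d$ are independent. For both strategies, $p_{tr}$ depends continuously on $x\in R$ and satisfies

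$$p_{tr}=\lambda p^N+\mu d,\qquad\|Dp_{tr}\|=\Delta,\qquad m(p_{tr})\le m(p_c).$$

The last inequality gives $\|p_{tr}\|=O(s)$. The norm constraint then gives

$$|(p_{tr})_1|=\Delta\sqrt a\,(1+O(s)).\tag{5.6}$$

The third component of $p_{tr}$ shows that $\lambda+\mu=O(1/s)$. The second is $\lambda(p^N-d)_2+(\lambda+\mu)d_2$, so $\lambda=O(1)$. Thus $\mu d_1=O(a)$, and (5.6) improves the bound to $\lambda=O(s^6)$.

Put $\hat p=\mu d/(1-\lambda)$. Since $F'p^N=-F$ and $p_c$ minimizes $m$ along $d$,

$$m(p_{tr})=(1-\lambda)^2\Big(m(p_c)+\tfrac12\|F'(\hat p-p_c)\|^2\Big)\le m(p_c).$$

It follows that $\lambda\ge0$ and $\|\hat p-p_c\|^2=O(\lambda s^2)$. Consequently

$$p_{tr}=p_c+O(s^4).\tag{5.7}$$

Because $\lambda\ge0$ and $\mu d_1=O(a)$, relation (5.6) forces $(p_{tr})_1<-2a$. So (2.2) changes only the first component of $x+p_{tr}$, and sets it to $\alpha a$. This change is $O(s^8)$, whence $m(\bar p_{tr})\le m(p_c)+O(s^9)$.

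Only the first component of $F$ is nonlinear. Both it and its linearization are $O(s^2)$ at $x+\bar p_{tr}$, so

$$f(x+\bar p_{tr})-m(\bar p_{tr})=O(s^4).$$

By (5.5), $t=0$ and the first trial step is accepted.

*Step 3: invariance of $R$.* We have shown that $x\mapsto x^+$ is continuous on $R$ and $a^+=\alpha a$. Since $|y(1-\tau)|\ge s^2/4$, relations (5.4) and (5.7) give

$$s^+=s\,\frac{W(1-s)}{W+s}\,(1+O(s^2)),\qquad W^+=\frac{W+s}{W^2(1-s)}\,(1+O(s^2)).\tag{5.8}$$

Using $W^2(1-s)+W+s=(1+W)(W+s-sW)$ and $W\ge s$, we obtain

$$Q^+=Q\Big(1-\frac{sW}{W+s}\Big)^2(1+O(s^2))<Q.$$

Moreover, (5.8) implies

$$(1-\epsilon)s\le s^+\le s-s^2/2.$$

If $(1-\epsilon)^{16}>\alpha$, then $a^+<(s^+)^{16}$. Hence $R$ is invariant, and the first assertion follows.

*Step 4: a sublinear orbit.* Let $\omega=\log W-s$. For $|\omega|\le1$, relation (5.8) gives

$$s^+=s+O(s^2),\qquad\omega^+=-\omega-s(1-e^{-\omega})+O(s^2).$$

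Thus $\omega=1$ implies $\omega^+<-1$, and $\omega=-1$ implies $\omega^+>1$.

Fix $s_0$ and $a_0$ so that all points with $y_0>0$ and $\omega_0\in I_0=[-1,1]$ belong to $R$. Each $\omega_k$ is a continuous function of $\omega_0$. Suppose that $\omega_k$ maps a closed interval $I_k$ onto $[-1,1]$. Then $\omega_{k+1}$ takes values below $-1$ and above $1$ on $I_k$. It therefore maps some closed interval $I_{k+1}\subseteq I_k$ onto $[-1,1]$.

For $\omega_0\in\bigcap_kI_k$ we have $|\omega_k|\le1$ for all $k$. Hence $1/s_{k+1}-1/s_k$ is bounded, and $s_k\ge c/k$. □

Without (1.2), the way in which (3.2) is solved therefore matters. For (5.3) with $S_k=\mathbb R^3$, exact minimization converges locally quadratically by Theorem 4.2, while the dogleg point can give errors of order $1/k$. With exact minimization, adding $\tilde p_k$ to the subspace restores the rates for every nonsingular Jacobian. This applies in particular to restarted GMRES and to the two dimensional choice $S_k=\operatorname{span}\{p_k^I,\tilde p_k\}$.

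## REFERENCES

[1] S. Bellavia, M. Macconi, B. Morini, *An affine scaling trust-region approach to bound-constrained nonlinear systems*, Appl. Numer. Math., 44 (2003), pp. 257–280.

[2] S. Bellavia, M. Macconi, S. Pieraccini, *Constrained dogleg methods for nonlinear systems with simple bounds*, Comput. Optim. Appl., 53 (2012), pp. 771–794.

[3] S. Bellavia, B. Morini, *An interior global method for nonlinear systems with simple bounds*, Optim. Methods Softw., 20 (2005), pp. 453–474.

[4] S. Bellavia, B. Morini, *Subspace trust-region methods for large bound-constrained nonlinear equations*, SIAM J. Numer. Anal., 44 (2006), pp. 1535–1555. Statement numbers refer to the preprint.

[5] S. Bellavia, S. Pieraccini, *On affine-scaling inexact dogleg methods for bound-constrained nonlinear systems*, Optim. Methods Softw., 30 (2015), pp. 276–300.

[6] M.A. Branch, T.F. Coleman, Y. Li, *A subspace, interior, and conjugate gradient method for large-scale bound-constrained minimization problems*, SIAM J. Sci. Comput., 21 (1999), pp. 1–23.

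[7] P.N. Brown, Y. Saad, *Hybrid Krylov methods for nonlinear systems of equations*, SIAM J. Sci. Stat. Comput., 11 (1990), pp. 450–481.

[8] T.F. Coleman, Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[9] R.S. Dembo, S.C. Eisenstat, T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[10] D.S. Gonçalves, M.L.N. Gonçalves, F.R. Oliveira, *Levenberg–Marquardt methods with inexact projections for constrained nonlinear systems*, arXiv:1908.06118.

[11] N.I.M. Gould, S. Lucidi, M. Roma, Ph.L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., 9 (1999), pp. 504–525.

[12] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Harlow, 1995.

[13] M.L.J. Hautus, *Controllability and observability conditions of linear autonomous systems*, Indag. Math., 31 (1969), pp. 443–448.

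[14] M. Heinkenschloss, M. Ulbrich, S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Program., 86 (1999), pp. 615–635.

[15] M.R. Hestenes, E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[16] C. Kanzow, A. Klug, *An interior-point affine-scaling trust-region method for semismooth equations with box constraints*, Comput. Optim. Appl., 37 (2007), pp. 329–353.

[17] C. Kanzow, N. Yamashita, M. Fukushima, *Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints*, J. Comput. Appl. Math., 172 (2004), pp. 375–397.

[18] N. Marumo, T. Okuno, A. Takeda, *Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares*, arXiv:2004.08259.

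[19] Q. Rebjock, N. Boumal, *Fast convergence of trust-regions to non-isolated minima via analysis of CG on indefinite matrices*, arXiv:2311.07404.

[20] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.

[21] T. Tao, *An uncertainty principle for cyclic groups of prime order*, Math. Res. Lett., 12 (2005), pp. 121–127.

[22] Ph.L. Toint, *Towards an efficient sparsity exploiting Newton method for minimization*, in Sparse Matrices and Their Uses, I.S. Duff, ed., Academic Press, 1981, pp. 57–88.

[23] M. Tsatsomeros, *A criterion for the existence of common invariant subspaces of matrices*, Linear Algebra Appl., 322 (2001), pp. 51–59.
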